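\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\one}{\mathbf 1}

\title{Exploration-Induced Ruin in the Entropy-Regularized\\ Regime-Switching Consumption-Investment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when entropy regularization makes it optimal for an investor to go bankrupt. We study the exploratory consumption-investment problem in a regime-switching market with $N$ risky assets, a constant temperature $\lambda$, and general utilities that are bounded below. The classical optimal investor is never ruined. We give a necessary and sufficient condition for the optimal exploratory investor to end with zero wealth with positive probability. The condition involves only $N$ and the terminal utility near zero, and it does not depend on the temperature. Under power utility with relative risk aversion $\gamma$, it reads $\gamma<N/(N+2)$. We then find the temperature scale on which the ruin probability changes from zero to one as $N\to\infty$. It tends to zero if $\lambda N\ln N\to0$ and to one if $\lambda N\ln N\to\infty$. In between, the exploratory problem converges to a Merton problem with voluntary bankruptcy. Under power utility and a nonzero risk premium, the exploratory optimum is asymptotically optimal for the classical problem if and only if $\lambda N\ln N\to0$.
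\end{abstract}

\noindent\textbf{Keywords.} Stochastic control, Reinforcement learning, Consumption-investment, Regime-switching, Ruin probability, Phase transition

\noindent\textbf{MSC codes.} 93E20, 91G10, 60J60

\section{Introduction}\label{sec:intro}
In the consumption-investment problem of Merton \cite{merton}, an investor whose marginal utility is infinite at zero never chooses to end with nothing. The same is true when the market switches between regimes \cite{sotomayor,heunis}. Bankruptcy can become optimal once the model rewards it, for instance through a payoff at ruin \cite{klss} or through relief from a running debt \cite{jlk}.

Continuous-time reinforcement learning (RL) changes the objective. Actions are drawn from a density, and the entropy of that density, multiplied by a temperature $\lambda$, is added to the utility \cite{wzz,jiazhou}. Learning algorithms then aim at the optimizer of this regularized problem. The usual justification is that the value function moves by only $\mathcal O(\lambda|\ln\lambda|)$ \cite{tang}. Such an estimate does not tell us whether the policy being learned keeps the investor solvent.

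Hu, Li, Li and Zeng \cite{hllz} formulate the regularized consumption-investment problem with regime switching and general utilities; see also \cite{hllz2}. They show that a solution of the Hamilton--Jacobi--Bellman (HJB) equation yields a Gaussian portfolio and a Gibbs consumption density, and they solve the logarithmic case. Their admissible policies keep wealth positive, and they assume that the Gaussian--Gibbs policy is one of them. Utilities that are bounded below are known to be delicate. Without consumption, the value is infinite for power utility with $\gamma<1$ \cite{chengu,ddjz}. This has led to wealth-dependent or recursive temperatures \cite{chengu,ddjz,lyyz}, which restore homogeneity. In discrete time, entropy rewards have been seen to distort episodic tasks \cite{yzx}, to favor unrecoverable states \cite{zcg}, and to grow with the action space \cite{mfb}. We know of no earlier result on the ruin probability of the optimal exploratory investor.

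This paper settles the solvency question for the model of \cite{hllz}, for a general class of utilities bounded below. In that model, entropy is measured in the consumption \emph{amount} and the portfolio \emph{weights}. This combination keeps the value finite, and it also produces a phase transition.

First, we show that the entropy reward equals, up to a constant, a relative entropy penalty toward an explicit policy that is ruined with probability one (Theorem~\ref{thm:KL}).

Second, we characterize ruin (Theorem~\ref{thm:ruin}). With $U_2$ the terminal utility, $U_2(0)=0$, and $B$ a standard Brownian motion, the optimal wealth satisfies
\[
\PP(X_T=0)>0\quad\Longleftrightarrow\quad
\lim_{s\to\infty}e^{s}\,U_2\big(e^{\sqrt N B_s-(N+2)s/2}\big)=0\ \text{ a.s.}
\]
The criterion does not involve the temperature, the horizon, the market coefficients or the initial wealth. For power utility it is $\gamma<N/(N+2)$. For example, the preferences $\gamma=1/2$ used in the one-asset experiments of \cite{hllz} are safe with one or two risky assets. With three or more, ruin has positive probability at every temperature.

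Third, we determine how small the temperature must be in a large market (Theorem~\ref{thm:large}). The critical scale is $\lambda\asymp1/(N\ln N)$. Below it, the exploratory investor attains the classical value. Above it, the investor is ruined with probability tending to one and earns no utility in the limit. On the critical scale, entropy acts as a tax on remaining solvent.

Section~\ref{sec:model} sets up the model and its relative entropy form. Section~\ref{sec:ruin} proves the ruin criterion. Section~\ref{sec:large} treats large markets, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} constructs the optimal policy.

\textbf{Notation:} We write $\tau=\tau_t=T-t$, $\kappa=1+N/2$, and $\ell(z)=z-1-\ln z\ge0$. The symbol $\KL$ denotes relative entropy, and $\E_S$ denotes conditional expectation given $\F_S$. Positive constants $C,C_0$ may change from line to line.

\section{Model formulation}\label{sec:model}
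This section recalls the classical and exploratory problems of \cite{hllz}, rewrites the exploratory objective, and describes its optimizer.

\subsection{Classical consumption-investment problem}
Let $\alpha$ be a Markov chain on $\{1,\dots,D\}$ with generator $Q=(q_{ij})$. The interest rate $r(t,i)$, the mean returns $b(t,i)\in\R^N$ and the invertible volatility matrix $\sigma(t,i)$ are Lipschitz in $t\in[0,T]$. Put $\theta=\sigma^{-1}(b-r\one)$. Under portfolio weights $u$ and consumption rate $c$, wealth follows
\[
dX=\big\{X(r+u^\top\sigma\theta)-c\big\}dt+Xu^\top\sigma\,dW .
\]
The classical value $V^{cl}$ is the supremum of $\E[\int_0^TU_1(t,c_t)\,dt+U_2(X_T)]$ over strategies with $X>0$ on $[0,T)$. All control problems are in weak formulation. Unless stated otherwise, they start at time $0$ from a fixed wealth $x>0$ and regime $i$.

\begin{assumption}\label{ass}
The functions $U_1(t,\cdot)$ and $U_2$ are continuous, concave and strictly increasing on $[0,\infty)$, are $C^1$ on $(0,\infty)$, and vanish at $0$. For some $0<p_0\le p_1<1$,
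\[
xU_2'(x)\le p_1U_2(x),\qquad U_1(t,c)\le C(c^{p_0}+c^{p_1}),\qquad U_1(t',c)\ge(1-C|t-t'|)U_1(t,c).
\]
\end{assumption}

The first inequality is the asymptotic elasticity condition of \cite{ks}, imposed at both ends of the half-line. It implies
\begin{equation}\label{eq:U2}
U_2(zx)\le\max(1,z^{p_1})\,U_2(x)\quad(z>0),\qquad U_2(x)\ge U_2(1)x^{p_1}\quad(x\le1).
\end{equation}
In particular $U_2'(0+)=\infty$. The main example is power utility,
\begin{equation}\label{eq:power}
U_1(t,c)=e^{-\rho t}\frac{c^{1-\gamma}}{1-\gamma},\qquad U_2(x)=\frac{x^{1-\gamma}}{1-\gamma},\qquad0<\gamma<1.
\end{equation}
When $U_2(0+)=-\infty$, as for $\gamma\ge1$, a policy with finite payoff cannot be ruined, so the question of this paper does not arise.

\subsection{Exploratory consumption-investment problem}
A policy is a progressively measurable process $\bpi_t$ of densities for $(c,u)\in[0,\infty)\times\R^N$. Set
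\[
m=\int\sigma^\top u\,d\bpi,\quad a=\int|\sigma^\top u-m|^2d\bpi,\quad\nu=|m|^2+a,\quad k=\frac1X\int c\,d\bpi,\quad\bar U=\int U_1(t,c)\,d\bpi .
\]
With a one-dimensional Brownian motion $\tilde W$, the exploratory wealth equation and performance functional of \cite{hllz} are
\begin{align}
dX&=X(r+m^\top\theta-k)\,dt+X\sqrt\nu\,d\tilde W,\label{eq:sde}\\
J(t,x,i;\bpi)&=\E_{t,x,i}\Big[\int_t^T\big(\bar U_v+\lambda\mathcal H(\bpi_v)\big)dv+U_2(X_T)\Big],\label{eq:J}
\end{align}
where $\mathcal H(\bpi)=-\int\bpi\ln\bpi\,dc\,du$ and $\lambda>0$.

\begin{definition}[Admissible policy]\label{def:adm}
A policy is admissible if $X>0$ on $[t,T)$ and $\E\int_t^T\tau(\nu+k)\,dv<\infty$. It is \emph{bounded} if $|m|,a,1/a,k,1/k$ are bounded. The value function $V$ is the supremum of $J$ over admissible policies. \emph{Ruin} is the event $\{X_T=0\}$, where $X_T=\lim_{v\uparrow T}X_v$.
\end{definition}

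Bounded policies are never ruined, and we shall see that they already give the value $V$. The larger class is needed for the supremum to be attained.

Fix $p_2\in(1,1/p_1)$ for the rest of the paper.

\begin{lemma}[Budget estimates]\label{lem:budget}
Let $X$ solve \eqref{eq:sde}, where $a,k\ge0$ and $\nu+k$ is a.s.\ locally integrable on $[0,T)$. Then $X_T$ exists. For $q\in(0,1)$ and stopping times $S\le S'\le T$, on $\{S<T\}$,
\begin{gather}
\E_S[X_{S'}^q]\le CX_S^q,\qquad\E_S\int_S^T(kX)^qdt\le C\tau_S^{1-q}X_S^q,\label{eq:mom}\\
\E_S[U_2(X_T)^{p_2}]\le CU_2(X_S)^{p_2},\qquad
\E_S\int_S^TU_1(t,kX)\,dt\le C\tau_S\sum_{j=0,1}\Big(\frac{X_S}{\tau_S}\Big)^{p_j}.\label{eq:budget}
\end{gather}
The constants depend only on $q$, $T$, the utilities, and bounds for $|r|$ and $|\theta|$.
\end{lemma}
\begin{proof}
Let $dL=-L(r\,dt+\nu^{-1/2}m^\top\theta\,d\tilde W)$ with $L_S=1$ and $0/0=0$. The volatility of $L$ is at most $|\theta|$, so $\sup L^{-1}$ has bounded conditional moments of every order. The process $LX+\int_S^\cdot LkX\,dt$ is a nonnegative local martingale. Hence it converges at $T$, and its conditional mean is at most $X_S$. H\"older's inequality gives \eqref{eq:mom}. Then \eqref{eq:budget} follows from \eqref{eq:U2} and Assumption~\ref{ass}.
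\end{proof}
By Jensen's inequality $\bar U\le U_1(t,kX)$, so \eqref{eq:budget} also bounds the exploratory consumption utility.

\subsection{Optimal exploratory policy}
Define the reference policy
\[
\bpi^0(c,u\mid t,x,i)=\frac\tau x\,e^{-\tau c/x}\;\mathcal N\big(u\mid\sigma^{-\top}\theta,\ (\tau\sigma\sigma^\top)^{-1}\big).
\]
It is the analogue, for zero utility, of the logarithmic solution in \cite{hllz}. It has $m=\theta$, $a=N/\tau$ and $k=1/\tau$. Thus it is admissible and is ruined almost surely. Put
\begin{gather*}
K_t=\KL\big(\bpi_t\,\|\,\bpi^0(\cdot\mid t,X_t,\alpha_t)\big),\qquad
V^0(t,x,i)=\lambda\tau\ln x+\lambda\,\E_{t,i}\int_t^Tf(v,\alpha_v)\,dv,\\
f=\tau\big(r+\tfrac12|\theta|^2\big)-\kappa\ln\tau+\tfrac N2\ln(2\pi)-\ln|\det\sigma| .
\end{gather*}
The next result turns \eqref{eq:J} into a relative entropy control problem, a form familiar from \cite{todorov}.

\begin{theorem}[Relative entropy form]\label{thm:KL}
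For every admissible policy,
\begin{equation}\label{eq:KL}
J(t,x,i;\bpi)=V^0(t,x,i)+\E_{t,x,i}\Big[\int_t^T(\bar U-\lambda K)\,dv+U_2(X_T)\Big]\in[-\infty,\infty).
\end{equation}
Moreover,
\begin{equation}\label{eq:K0}
K\ge K^0:=\tfrac N2\,\ell(\tau a/N)+\tfrac\tau2|m-\theta|^2+\ell(\tau k),
\end{equation}
with equality when $\sigma^\top u\sim\mathcal N(m,\frac aNI)$ and $c$ is an independent exponential variable. In particular $\tau(\nu+k)\le C(N+K)$.
\end{theorem}
\begin{proof}
Since $\mathcal H(\bpi)+K=-\int\ln\bpi^0\,d\bpi$,
\begin{equation}\label{eq:cross}
\mathcal H(\bpi)+K=\ln X+\tau k+\tfrac\tau2\big(|m-\theta|^2+a\big)-\kappa\ln\tau+\tfrac N2\ln(2\pi)-\ln|\det\sigma| .
\end{equation}
It\^o's formula gives
\begin{equation}\label{eq:log}
d\ln X=\big(r+\tfrac12|\theta|^2-\tfrac12|m-\theta|^2-\tfrac a2-k\big)dv+\sqrt\nu\,d\tilde W .
\end{equation}
Therefore $(\mathcal H(\bpi)+K)\,dv=f\,dv-d(\tau\ln X)+\tau\sqrt\nu\,d\tilde W$. By admissibility, the last term is a square-integrable martingale. Also $\E|\ln X_v|\le C(1+\E\int_t^v(\nu+k))$. Fubini's theorem then shows that \eqref{eq:cross} is integrable, and dominated convergence shows that $\tau_v\E|\ln X_v|\to0$ as $v\uparrow T$. Integrating yields \eqref{eq:KL}.

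The exponential and Gaussian laws maximize entropy under the given moments, so
\[
\mathcal H(\bpi)\le1+\ln(kX)+\tfrac N2\ln(2\pi ea/N)-\ln|\det\sigma| .
\]
Inserting this in \eqref{eq:cross} gives \eqref{eq:K0}. The last claim follows from $z\le2\ell(z)+2$.
\end{proof}

\begin{proposition}[Optimal exploratory policy]\label{prop:opt}
The value $V$ is finite and equals the supremum of $J$ over bounded policies. On $[0,T)\times(0,\infty)$ it is $C^{1,2}$, with $V_x>0$ and $V_{xx}<0$. The optimal policy is unique and is the feedback
\begin{equation}\label{eq:pistar}
\bpi^*(c,u\mid t,x,i)\propto e^{(U_1(t,c)-cV_x)/\lambda}\;
\mathcal N\Big(u\Bigm|-\frac{\sigma^{-\top}\theta\,V_x}{xV_{xx}},\ \frac{\lambda(\sigma\sigma^\top)^{-1}}{-x^2V_{xx}}\Big).
\end{equation}
Its wealth process is unique in law. The function $G=V-V^0$ is nonnegative, and under $\bpi^*$, for every stopping time $S<T$,
\begin{equation}\label{eq:cond}
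G(S,X_S,\alpha_S)+\lambda\,\E_S\int_S^TK\,dt=\E_S\Big[\int_S^T\bar U\,dt+U_2(X_T)\Big].
\end{equation}
\end{proposition}
The proof, which uses viscosity and regularity theory, is given in Appendix~\ref{app}. Formula \eqref{eq:pistar} is the one derived in \cite{hllz}.

\begin{remark}
Admissibility in \cite{hllz} requires $\int c\,d\bpi\le Cx$. Under Assumption~\ref{ass}, the Gibbs policy of a function $v$ with terminal value $U_2$ never meets this requirement. Its mean consumption is at least $\lambda/v_x$, because $U_1$ is increasing. The requirement would therefore give $v(t,x,i)\le v(t,1,i)+(\lambda/C)\ln x$ for $x<1$. Letting $t\uparrow T$ contradicts $U_2\ge0$. So the solvency of \eqref{eq:pistar} cannot be deduced from admissibility.
\end{remark}

\section{Analysis of ruin under general utility}\label{sec:ruin}
In this section $X$ is the optimal wealth. We compare it, on a logarithmic clock, with the geometric Brownian motion
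\[
\Xi_s=\exp\big(\sqrt N B_s-\kappa s\big),\qquad s\ge0,
\]
which describes wealth under $\bpi^0$ near maturity. We first prove a zero-one law for $\Xi$ (Lemma~\ref{lem:dich}), then estimate the distance between $X$ and $\Xi$ (Lemma~\ref{lem:couple}), and finally derive the criterion (Theorem~\ref{thm:ruin}).

\subsection{A Brownian test}
\begin{definition}[Ruin condition]
The pair $(U_2,N)$ satisfies condition (R) if $e^sU_2(\Xi_s)\to0$ almost surely as $s\to\infty$.
\end{definition}

\begin{lemma}[Dichotomy]\label{lem:dich}
If $\PP(\sup_se^sU_2(\Xi_s)<\infty)>0$, then $s^3e^sU_2(\Xi_s)\to0$ almost surely. In particular, both properties are equivalent to \textup{(R)}.
\end{lemma}
\begin{proof}
By \eqref{eq:U2}, the event $\{\sup_{n\in\mathbb N}e^nU_2(\Xi_n)<\infty\}$ is unchanged when $\Xi$ is multiplied by a constant. It is therefore a tail event of the increments of $\ln\Xi$, and so it has probability one.

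Let $s_n=n-4\ln(1+n/4)$. Then $s_0=0$, and $s_{n+1}-s_n=1-\mathcal O(1/n)$ lies in $(0,1)$. The increments of $(\ln\Xi_{s_n})$ and of $(\ln\Xi_n)$ are independent Gaussian variables. Their means and variances differ by $\mathcal O(1/n)$, so their squared Hellinger distances are summable. By Kakutani's theorem \cite{kakutani}, the two sequences have equivalent laws. Hence $\sup_ne^nU_2(\Xi_{s_n})<\infty$ almost surely, that is, $e^{s_n}U_2(\Xi_{s_n})=\mathcal O(n^{-4})$.

By the Borel--Cantelli lemma, the oscillation of $\ln\Xi$ on $[s_n,s_{n+1}]$ is almost surely $\mathcal O(\sqrt{\ln n})$. With \eqref{eq:U2}, this gives $e^sU_2(\Xi_s)\le s^{-4+o(1)}$.
\end{proof}

\subsection{Optimal wealth near maturity}
Given a stopping time $S<T$, define
\[
t_s=T-\tau_Se^{-s},\qquad B_s=\int_S^{t_s}\tau^{-1/2}\,d\tilde W .
\]
Then $ds=dt/\tau$, and $B$ is an $(\F_{t_s})$-Brownian motion independent of $\F_S$. In integrals with respect to $s$, processes are evaluated at $t_s$. By \eqref{eq:log},
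\begin{equation}\label{eq:couple}
X_{t_s}=X_S\,\Xi_s\,e^{\mathcal E_s},\qquad\mathcal E_s=\int_0^s\mathsf d\,ds'+\int_0^sw\,dB,
\end{equation}
where
\[
\mathsf d=\tau\big(r+\tfrac12|\theta|^2\big)-\tfrac\tau2|m-\theta|^2-\tfrac N2\big(\tfrac{\tau a}N-1\big)-(\tau k-1),\qquad w=\sqrt{\tau\nu}-\sqrt N .
\]
We have $(\sqrt z-1)^2\le\ell(z)$, and hence $|z-1|\le\ell(z)+2\sqrt{\ell(z)}$. Together with \eqref{eq:K0} and $|\sqrt\nu-\sqrt a|\le|m|$, these inequalities give
\begin{equation}\label{eq:dw}
|\mathsf d|\le C\big(\tau+K+\sqrt{NK}\big),\qquad w^2\le C(\tau+K),
\end{equation}
with $C$ independent of $N$ and $\lambda$. Finally, put
\[
R_t=\frac{U_2(X_t)}{\tau_t}+\Big(\frac{X_t}{\tau_t}\Big)^{p_0}+\Big(\frac{X_t}{\tau_t}\Big)^{p_1}.
\]
This measures the utility still attainable per unit of remaining time. When it is small, the investor stays close to $\bpi^0$.

\begin{lemma}[Coupling]\label{lem:couple}
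Let $\eta\le\infty$ be an $(\F_{t_s})$-stopping time. Suppose that $R_{t_n}\le\lambda\varepsilon_n$ on $\{n<\eta\}$ for all integers $n\ge0$, with deterministic $\varepsilon_n$. Then $\mathcal E^*=\sup\{|\mathcal E_s|:s\le\eta,\ s<\infty\}$ satisfies
\[
\E_S[\mathcal E^*]\le C\Big(1+\sum_{n\ge0}\big(\varepsilon_n+\sqrt{N\varepsilon_n}\big)\Big),
\]
with $C$ independent of $N$ and $\lambda$.
\end{lemma}
\begin{proof}
On $[n,n+1]$ we have $ds\le e\,dt/\tau_{t_n}$. Since $G\ge0$, \eqref{eq:cond} and \eqref{eq:budget} give
\[
\E_{t_n}\int_n^{n+1}K\,ds\le CR_{t_n}/\lambda\le C\varepsilon_n\qquad\text{on }\{n<\eta\}.
\]
Apply \eqref{eq:dw} with the Cauchy--Schwarz and Doob inequalities. On the same event,
\[
\E_{t_n}\sup_{n\le s\le n+1}|\mathcal E_s-\mathcal E_n|\le C\big(e^{-n/2}+\varepsilon_n+\sqrt{N\varepsilon_n}\big).
\]
Multiply by $\one_{\{n<\eta\}}$ and sum over $n$.
\end{proof}

\subsection{The ruin criterion}
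\begin{theorem}[Ruin criterion]\label{thm:ruin}
Let Assumption~\ref{ass} hold. For every temperature $\lambda>0$ and every initial wealth and regime, the optimal exploratory wealth satisfies $\PP(X_T=0)>0$ if and only if \textup{(R)} holds.
\end{theorem}
\begin{proof}
In this proof, constants may depend on $N$ and $\lambda$.

\medskip\noindent\textbf{Sufficiency.}
Assume (R). For $x_0\in(0,x)$, let $S=\inf\{t:X_t=x_0\}\wedge(T/2)$ and $A=\{X_S=x_0\}$.

We first check that $\PP(A)>0$. On $[0,T/2]\times[x_0,2x]$ the feedback \eqref{eq:pistar} gives $\ln X$ a bounded drift and a variance rate bounded away from $0$ and $\infty$. After an equivalent change of measure, $\ln X$ is therefore a time-changed Brownian motion in this region, and its clock runs at a rate bounded below. A Brownian motion leaves an interval through the lower end within any prescribed time with positive probability. Hence $\PP(A)>0$.

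Start the logarithmic clock at $S$. Put $\eta=0$ off $A$, and on $A$ put
\[
\eta=\inf\big\{s\ge0:\ U_2(X_{t_s})\ge U_2(1)\,e^{-s}(1+s)^{-3}\big\}.
\]
For $n<\eta$ we have $X_{t_n}<1$, so \eqref{eq:U2} gives $X_{t_n}\le e^{-n/p_1}$. Since $\tau_{t_n}\ge Te^{-n}/2$ and $p_1<1$, it follows that $R_{t_n}\le C(1+n)^{-3}$. Lemma~\ref{lem:couple} gives $\E_S[\mathcal E^*]\le C$, uniformly in $x_0$.

On $A\cap\{\eta<\infty\}$, \eqref{eq:couple} and \eqref{eq:U2} imply
\[
U_2(1)\le e^{\mathcal E^*}M(x_0),\qquad M(x_0)=\sup_{s\ge0}(1+s)^3e^sU_2(x_0\Xi_s).
\]
The variable $M(x_0)$ is independent of $\F_S$. By Lemma~\ref{lem:dich} and $U_2(0)=0$, it tends to $0$ in law as $x_0\downarrow0$. Consequently $\PP(\eta<\infty\mid A)\to0$. On $\{\eta=\infty\}$ we have $X_T=0$. Choosing $x_0$ small proves that $\PP(X_T=0)>0$.

\medskip\noindent\textbf{Necessity.}
Assume $\PP(X_T=0)>0$, and put $Z_t=(U_2(X_t)+X_t^{p_1})/\tau_t$.

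\emph{Step 1: $Z$ is almost surely bounded on the ruin event.}
From $(t,x,i)$, use the Gaussian--exponential policy with the constant controls $m=0$, $a=N/\tau_t$ and $k=1/\tau_t$. Because $\int_0^1\ell=1/2$, \eqref{eq:K0} gives $\int_t^TK\,dv\le C\tau_t$. The logarithmic return over $[t,T]$ is an $\mathcal N(0,N)$ variable plus a bounded term, so it is positive with probability bounded below. Theorem~\ref{thm:KL} gives
\[
G(t,x,i)\ge C_0U_2(x)-C\tau_t .
\]
Return to the optimal policy. Use \eqref{eq:cond}, \eqref{eq:budget}, \eqref{eq:U2} and $z^{p_0}\le1+z^{p_1}$. On $\{X_t\le1\}$ they give
\[
\E_t[U_2(X_T)]\ge\big(C_0-C\tau_t^{1-p_1}\big)U_2(X_t)-C\tau_t .
\]
On this event $Z_t\le CU_2(X_t)/\tau_t$. Hence there are $t^*<T$ and $M_0$ such that, for $t\ge t^*$, the right side is at least $C_0U_2(X_t)/2$ on $\{X_t\le1,\ Z_t\ge M_0\}$. On the other hand, H\"older's inequality and \eqref{eq:budget} give
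\[
\E_t[U_2(X_T)]\le CU_2(X_t)\,\PP(X_T>0\mid\F_t)^{1-1/p_2}.
\]
So $\PP(X_T>0\mid\F_t)$ is bounded below by a positive constant on $\{X_t\le1,\ Z_t\ge M_0\}$.

By L\'evy's zero-one law, this conditional probability tends to $0$ on the ruin event as $t\uparrow T$ along the rationals. On that event, therefore, $Z_t\le M_0$ for all $t$ close to $T$. Since $Z$ is continuous on $[0,T)$, the claim follows.

\emph{Step 2: the total relative entropy on the logarithmic clock is finite.}
By Step 1 there is $M>Z_0$ such that the time $S'=\inf\{t:Z_t\ge M\}\wedge T$ satisfies $\PP(A')>0$, where $A'=\{S'=T\}$. Note that $X_T=0$ on $A'$.

On $\{t<S'\}$ we have $X_t/\tau_t\le C\tau_t^{1/p_1-1}$. With $q=p_0(1/p_1-1)>0$, \eqref{eq:cond} and \eqref{eq:budget} yield
\[
\lambda\,\E\Big[\one_{\{t<S'\}}\int_t^TK_v\,dv\Big]\le\E\big[\one_{\{t<S'\}}U_2(X_T)\big]+C\tau_t^{1+q}.
\]
Multiply by $\tau_t^{-2}$, integrate over $t\in[0,T)$, and apply Tonelli's theorem. Since $U_2(X_T)=0$ on $A'$,
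\[
\lambda\,\E\int_0^TK_v\Big(\frac1{T-v\wedge S'}-\frac1T\Big)dv
\le\E\Big[\one_{\{S'<T\}}\frac{U_2(X_T)}{T-S'}\Big]+C\le CM+C .
\]
The last inequality uses \eqref{eq:budget} at time $S'$, where $Z_{S'}=M$. Also $\E\int_0^TK\,dv<\infty$ by \eqref{eq:cond}. Thus, on the logarithmic clock started at $S=0$,
\[
\int_0^\infty K\,ds=\int_0^T\frac{K_v}{\tau_v}\,dv<\infty\qquad\text{a.s.\ on }A'.
\]

\emph{Step 3: change of measure.}
Let $\hat{\mathsf d}$ be $\mathsf d$ truncated at $\pm C\sqrt{NK}$, with $C$ from \eqref{eq:dw}. On $A'$, the integrals of $\hat{\mathsf d}^2$, $|\mathsf d-\hat{\mathsf d}|$ and $w^2$ over $[0,\infty)$ are finite. In particular $\int w\,dB$ converges on $A'$.

Choose $L$ so that $A''=A'\cap\{\int_0^\infty\hat{\mathsf d}^2ds<L\}$ has positive probability. Let $\eta_L$ be the time at which $\int\hat{\mathsf d}^2ds$ reaches $L$, and set
\[
\hat B_s=B_s+N^{-1/2}\int_0^{s\wedge\eta_L}\hat{\mathsf d}\,ds' .
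\]
By the theorems of Novikov and Girsanov, $\hat B$ is a Brownian motion on $[0,\infty)$ under a measure equivalent to $\PP$. On $A''$, \eqref{eq:couple} shows that $\ln X_{t_s}-(\sqrt N\hat B_s-\kappa s)$ is bounded in $s$, while $e^sU_2(X_{t_s})\le MT$. By \eqref{eq:U2},
\[
\sup_se^sU_2\big(\exp(\sqrt N\hat B_s-\kappa s)\big)<\infty\qquad\text{on }A''.
\]
The event $A''$ has positive probability under the new measure, so Lemma~\ref{lem:dich} gives (R).
\end{proof}

\begin{corollary}[Power utility]\label{cor:power}
Under \eqref{eq:power}, the optimal exploratory investor is ruined with positive probability if and only if
\[
\gamma<\frac N{N+2}.
\]
\end{corollary}
\begin{proof}
With $p=1-\gamma$, we have $p\,e^sU_2(\Xi_s)=\exp\big((1-p\kappa)s+p\sqrt NB_s\big)$. This tends to zero almost surely exactly when $p\kappa>1$.
\end{proof}

\begin{corollary}[Integral test]
Suppose that $\varphi(s)=\big(\kappa s+\ln U_2^{-1}(e^{-s})\big)/\sqrt{Ns}$ is positive and nondecreasing for large $s$. Then ruin has positive probability if and only if
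\[
\int^\infty\varphi(s)\,e^{-\varphi(s)^2/2}\,\frac{ds}s<\infty .
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:dich}, (R) holds if and only if, almost surely, $e^sU_2(\Xi_s)\le1$ for all large $s$. This inequality says that $B_s\le\sqrt s\,\varphi(s)$. By Kolmogorov's test \cite{itomckean}, it holds eventually with probability one if the integral converges, and with probability zero otherwise.
\end{proof}

\begin{remark}[Source of ruin]
Ruin disappears if entropy is measured in the amounts $(c,Xu)$ instead of $(c,u)$. Take an optimal policy for that criterion. Add a reserve $\delta$ in the bank account, and then scale all amounts by $x/(x+\delta)$. The reserve leaves the entropy unchanged, and the scaling costs $\mathcal O(\delta)$. By \eqref{eq:U2}, the gain is at least $C_0\delta^{p_1}\PP(X_T=0)$. Optimality forces $\PP(X_T=0)=0$. Under \eqref{eq:J} this argument fails, because a reserve shrinks the portfolio weights and so destroys their entropy on the paths that approach zero.
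\end{remark}

\section{Analysis with many risky assets}\label{sec:large}
Corollary~\ref{cor:power} shows that every power investor with $\gamma<1$ risks ruin once $N$ is large. This section determines when that risk is substantial.

Consider a sequence of markets with $N\to\infty$ and temperatures $\lambda_N$. The utilities, $T$, $Q$, $r$, the initial state and the maximal Sharpe ratio $\vartheta(t,i)=|\theta(t,i)|$ do not depend on $N$. Let $P_N$ be the ruin probability of the optimal policy, and let $G_N=G(0,x,i)$. Let
\[
\mathcal U_N=\E\Big[\int_0^T\bar U\,dt+U_2(X_T)\Big]
\]
be the expected utility of the optimal policy, without the entropy reward. Constants in this section do not depend on $N$.

\subsection{A Merton problem with voluntary bankruptcy}
Consider one-fund strategies
\begin{equation}\label{eq:fund}
dX=X(r+\vartheta\mu-k)\,dt+X\mu\,d\tilde W,\qquad\mu,k\ge0,
\end{equation}
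with $\mu^2+k$ locally integrable on $[0,T)$, and stopping times $\zeta$ with values in $[0,T)\cup\{\infty\}$. For $\beta\ge0$ define
\begin{equation}\label{eq:Psi}
\Psi(\beta)=\sup_{\mu,k,\zeta}\E\Big[\int_0^{\zeta\wedge T}\big(U_1(t,kX)-\beta\big)dt+U_2(X_T)\one_{\{\zeta=\infty\}}\Big].
\end{equation}
The investor pays $\beta$ units of utility per unit of time and may stop paying by forfeiting all wealth. This is a finite-horizon relative of the models in \cite{klss,jlk}.

Any solution of \eqref{eq:sde}, and any classical wealth process, is dominated pathwise by the solution of \eqref{eq:fund} with the same volatility and the same $k$. Allowing such processes in \eqref{eq:Psi} therefore does not change $\Psi$. In particular $\Psi(0)=V^{cl}$ for every $N$, and $G_N\le\mathcal U_N\le V^{cl}$.

\begin{lemma}[Ruin and utility loss]\label{lem:reserve}
For $0<\delta\le1$,
\[
C_0\,\delta^{p_1}P_N\le V^{cl}-\mathcal U_N+\delta V^{cl}/x .
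\]
Hence $\mathcal U_N\to V^{cl}$ implies $P_N\to0$.
\end{lemma}
\begin{proof}
The process $X'=X+\delta\exp(\int_0^\cdot r\,dt)$ solves \eqref{eq:sde} with controls $(zm,z^2a,zk)$, where $z=X/X'$. It has the same mean consumption as $X$. By \eqref{eq:U2}, the classical value at wealth $x+\delta$ is thus at least $\mathcal U_N+C_0\delta^{p_1}P_N$. By scaling and concavity of the utilities, that value is at most $(1+\delta/x)V^{cl}$. For the last claim, let $N\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\subsection{The critical temperature}
\begin{theorem}[Critical temperature]\label{thm:large}
Let Assumption~\ref{ass} hold, and let $U_2(x)\le Cx^{p_0}$ for $x\le1$. Suppose that
\[
\beta_N:=\tfrac12\lambda_NN\ln N\longrightarrow\beta\in[0,\infty].
\]
\begin{itemize}
\item[(i)] If $\beta=0$, then $P_N\to0$ and $\mathcal U_N\to V^{cl}$.
\item[(ii)] If $0<\beta<\infty$, then $G_N\to\Psi(\beta)$ and
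\[
\liminf_{N\to\infty}P_N\ge1-\frac{\Psi(0)-\Psi(\beta)}{\beta T}.
\]
\item[(iii)] If $\beta=\infty$, then $P_N\to1$ and $\mathcal U_N\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: if $\beta<\infty$, then $\liminf G_N\ge\Psi(\beta)$.}
Fix $(\mu,k,\zeta)$ in \eqref{eq:Psi}, with wealth $X$, and an integer $n\ge2$. Let $m^n$ be a vector of length $\mu\wedge n$ in the direction of $\theta$, or in a fixed direction if $\theta=0$. Put $a^n=1/n$ and $k^n=(k\wedge n)\vee(1/n)$. The corresponding solution $X^n$ of \eqref{eq:sde} does not depend on $N$.

Before $\zeta$, draw $\sigma^\top u$ from $\mathcal N(m^n,I/(nN))$, and draw $c$ independently and uniformly between $(1\pm1/n)k^nX^n$. After $\zeta$, use $\bpi^0$, for which $K=0$. This policy is admissible, and before $\zeta$,
\[
K=\tfrac N2\ell\big(\tfrac\tau{nN}\big)+\tfrac\tau2|m^n-\theta|^2+\tau k^n-\ln\tfrac{2\tau k^n}n\le\tfrac N2\ln N+C_nN(1+|\ln\tau|).
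\]
Since $\lambda_NN\to0$, Theorem~\ref{thm:KL} gives
\[
\liminf_NG_N\ge\E\Big[\int_0^{\zeta\wedge T}\big((1-\tfrac1n)U_1(t,k^nX^n)-\beta\big)dt+U_2(X^n_T)\one_{\{\zeta=\infty\}}\Big].
\]
As $n\to\infty$, $X^n_t\to X_t$ in probability for $t<T$. On $\{X_T>0\}$ we have $\int_0^T(\mu^2+k)\,dt<\infty$, by the law of large numbers for continuous local martingales. So $X_T^n\to X_T$ in probability on that event. Fatou's lemma completes the step.

Part (i) now follows from $G_N\le\mathcal U_N\le\Psi(0)$ and Lemma~\ref{lem:reserve}. From here on $\beta>0$ and $X$ is the optimal wealth. Set
\[
x_N=N^{-6/p_0},\qquad\zeta_N=\inf\{t<T:X_t\le x_N\},\qquad T_N=\E[\zeta_N\wedge T].
\]
We take $N$ so large that $x_N<x$ and $\lambda_N\ge N^{-2}$.

\emph{Step 2: staying above $x_N$ costs $\beta_N$ per unit of time.}
Taking expectations in \eqref{eq:log}, stopped at $\zeta_N$, gives $\E\int_0^{\zeta_N\wedge T}a\,dt\le C\ln N$. By \eqref{eq:K0} and the inequality $\ln a\le\ln\ln N+a/\ln N$,
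\[
K\ge\tfrac N2\Big(\ln N-1-\ln T-\ln\ln N-\frac a{\ln N}\Big).
\]
Hence $\lambda_N\E\int_0^TK\,dt\ge\beta_N(T_N-o(1))$. By \eqref{eq:budget}, the expected utility earned after $\zeta_N$ is $o(1)$. Therefore
\begin{equation}\label{eq:upper}
0\le G_N\le A_N-\beta_N\big(T_N-o(1)\big)+o(1),
\end{equation}
where
\[
A_N=\E\Big[\int_0^{\zeta_N\wedge T}U_1(t,kX)\,dt+U_2(X_T)\one_{\{\zeta_N=\infty\}}\Big].
\]
By \eqref{eq:Psi}, $A_N-\beta'T_N\le\Psi(\beta')$ for every $\beta'\ge0$. If $\beta<\infty$, the choice $\beta'=\beta$ and Step 1 give $G_N\to\Psi(\beta)$. The choice $\beta'=0$ then gives
\begin{equation}\label{eq:TN}
\limsup_NT_N\le\frac{\Psi(0)-\Psi(\beta)}\beta\quad\text{if }\beta<\infty,\qquad T_N\to0\quad\text{if }\beta=\infty.
\end{equation}

\emph{Step 3: reaching $x_N$ leads to ruin with probability tending to one.}
Fix $\delta\in(0,T)$. Let $S=\zeta_N\wedge(T-\delta)$ and $A=\{\zeta_N\le T-\delta\}$, and start the logarithmic clock at $S$. Put $\eta=0$ off $A$, and on $A$ put
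\[
\eta=\inf\big\{s\ge0:X_{t_s}\ge x_N^{1/2}e^{-2s/p_0}\big\}.
\]
For $n<\eta$,
\[
R_{t_n}\le CX_{t_n}^{p_0}/\tau_{t_n}\le CN^{-3}e^{-n}/\delta\le\lambda_N\cdot Ce^{-n}/(N\delta).
\]
Lemma~\ref{lem:couple} gives $\E_S[\mathcal E^*]\le C_\delta$, uniformly in $N$. On $A\cap\{\eta<\infty\}$, \eqref{eq:couple} implies
\[
\frac3{p_0}\ln N\le\mathcal E^*+\sup_{s\ge0}\big(\sqrt NB_s-(\kappa-2/p_0)s\big).
\]
For large $N$, the supremum is exponentially distributed with mean $N/(N+2-4/p_0)\le2$. By Markov's inequality, $\PP(A\cap\{\eta<\infty\})\le C_\delta/\ln N$. Since $X_T=0$ on $\{\eta=\infty\}$,
\[
P_N\ge\PP(A)-o(1)\ge1-\frac{T_N}{T-\delta}-o(1).
\]
Use \eqref{eq:TN} and let $\delta\downarrow0$. This proves (ii) and the first claim of (iii).

Finally, H\"older's inequality and Lemma~\ref{lem:budget} give $A_N\le CT_N^{1-1/p_2}$. If $\beta=\infty$, then $\mathcal U_N\le A_N+o(1)\to0$.
\end{proof}

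\begin{corollary}[Power utility]\label{cor:large}
Under \eqref{eq:power}, suppose that $\vartheta(0,i)>0$. Then
\[
P_N\to0\quad\Longleftrightarrow\quad\mathcal U_N\to V^{cl}\quad\Longleftrightarrow\quad\lambda_NN\ln N\to0 .
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:large} holds along subsequences, with the same proof. In view of Lemma~\ref{lem:reserve}, it suffices to show that $\Psi(\beta)>\Psi(0)-\beta T$ for $0<\beta<\infty$.

Let $p=1-\gamma$. The classical value function is $\phi(t,i)x^p/p$, where $\phi$ is the positive solution of
\[
\phi_t+p\Big(r+\frac{\vartheta^2}{2\gamma}\Big)\phi+\gamma e^{-\rho t/\gamma}\phi^{-p/\gamma}+Q\phi=0,\qquad\phi(T,\cdot)=1.
\]
The classical optimal controls are $\mu=\vartheta/\gamma$ and $k=(e^{\rho t}\phi)^{-1/\gamma}$. They are bounded, and $\mu>0$ initially. So for any $\varepsilon\in(0,x)$, the classical wealth reaches $\varepsilon$ before $T/2$ with positive probability. Declare bankruptcy at that moment, and otherwise never. On this event the investor saves at least $\beta T/2$ and gives up expected utility of at most $C\varepsilon^p$. For small $\varepsilon$ the payoff exceeds $\Psi(0)-\beta T$.
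\end{proof}

\begin{remark}
Under logarithmic utility, the explicit policy of \cite{hllz} has total exploration variance $a\le\lambda N$, so exploration fades as soon as $\lambda N\to0$. This intuition fails for utilities that are bounded below. For $\lambda_N=1/(N\sqrt{\ln N})$ we have $\lambda_NN\to0$, and yet $P_N\to1$.

For fixed $N$, the argument of Step 1 and Lemma~\ref{lem:reserve} show that the ruin probability tends to zero as $\lambda\downarrow0$. Under (R), it nevertheless remains positive for each $\lambda>0$.
\end{remark}

\section{Conclusion}\label{sec:concl}
With a constant temperature, the entropy of the consumption amount and the portfolio weights pulls the investor toward a policy that is ruined almost surely. We have shown that a Brownian test on the terminal utility decides whether this pull can prevail. Under power utility, it can exactly when $\gamma<N/(N+2)$. In large markets, the ruin probability passes from zero to one on the scale $\lambda\asymp1/(N\ln N)$, where the limit is a Merton problem with voluntary bankruptcy.

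Three questions are left open. The first is the exact limit of the ruin probability on the critical scale, for which Theorem~\ref{thm:large} gives a lower bound. The second is the criterion when consumption utility is unbounded below and terminal utility is not. The third is how ruin appears when actions are sampled on a time grid, since our results concern the exploratory dynamics \eqref{eq:sde}.

\appendix
\section{Proof of Proposition \ref{prop:opt}}\label{app}
We work with $y=\ln x$ and $Y=\ln X$. Constants may depend on $N$ and $\lambda$. We construct a function $G$ from bounded controls, prove that it is smooth, and then verify that $G=V-V^0$.

Two standard results are used.
\begin{itemize}
\item[(S1)] Consider a controlled regime-switching diffusion with a compact control set, bounded Lipschitz coefficients, and continuous rewards of at most exponential growth. Its value function is continuous and is a viscosity solution of the HJB system \cite{fs,pham}.
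\item[(S2)] Let $\hat F(t,y,A)$ be convex in $A$, with slope between two positive constants. Suppose that $|\hat F(z,A)-\hat F(z',A)|\le C(1+|A|)|z-z'|^{1/2}$. Then every continuous viscosity solution of $w_t+\hat F(t,y,w_{yy})=0$ is $C^{1,2}$ in the interior, with locally H\"older derivatives \cite{wang}.
\end{itemize}

\medskip\noindent\textbf{Reduction to bounded controls.}
Define
\[
\Delta(t,c)=\sup_\varpi\Big\{\int U_1(t,c\xi)\,\varpi(d\xi)-\lambda\KL\big(\varpi\,\|\,\mathrm{Exp}(1)\big)\Big\},
\]
where $\varpi$ ranges over laws on $[0,\infty)$ with mean one. Then $0\le\Delta\le U_1$. Using the same $\varpi$ at two points gives
\begin{equation}\label{eq:Delta}
\Delta(t',c')\ge\Delta(t,c)-\big(C|t-t'|+\varepsilon\big)U_1(t,c)\qquad\text{if }\varepsilon\ge0\text{ and }c'\ge e^{-\varepsilon}c .
\end{equation}
Likewise $U_2(e^{-\varepsilon}x)\ge(1-\varepsilon)U_2(x)$.

For given $(m,a,k)$, the maximum of $\bar U-\lambda K$ is $\Delta(t,kX)-\lambda K^0$. It is attained when $\sigma^\top u\sim\mathcal N(m,\frac aNI)$ and $c$ is independent with density proportional to $e^{(U_1(t,c)-zc)/\lambda}$, where $z>0$ is chosen to give the mean $kX$.

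Let $G^n(t,y,i)$ be the supremum of
\begin{equation}\label{eq:red}
\E\Big[\int_t^T\big(\Delta(v,kX)-\lambda K^0\big)dv+U_2(X_T)\Big]
\end{equation}
over controls with $|m|\le n$ and $a,k\in[1/n,n]$, and let $G=\sup_nG^n$. By Theorem~\ref{thm:KL}, $V^0+G$ is the supremum of $J$ over bounded policies.

For $\delta>0$, the bounded control
\begin{equation}\label{eq:cheap}
m=\theta,\qquad a=N/(\tau\vee\delta),\qquad k=1/(\tau\vee\delta)
\end{equation}
has $\int K^0dv\le\kappa\delta/2$. With Lemma~\ref{lem:budget}, this gives $0\le G\le C(1+x^{p_1})$.

Next, take $L$ as in the proof of Lemma~\ref{lem:budget}, with $L_t=1$. Then $U_2(X_T)\le\max(1,L_T^{-1})U_2(L_TX_T)$. The inequalities of Jensen and H\"older give $\E U_2(X_T)\le U_2(x)+C\sqrt\tau(1+x^{p_1})$. The consumption term vanishes as $t\uparrow T$ by \eqref{eq:budget}, and a constant control gives a matching lower bound. Hence
\begin{equation}\label{eq:term}
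G(t,\ln x,i)\to U_2(x')\qquad\text{as }(t,x)\to(T,x'),\quad x'\ge0 .
\end{equation}

\medskip\noindent\textbf{Local Lipschitz continuity.}
The function $G$ is nondecreasing in $y$. Using one control from two initial wealths, \eqref{eq:Delta} and Lemma~\ref{lem:budget} show that it is locally Lipschitz in $y$.

Now let $(t,y)$ and $(t',y)$ lie in a compact subset of $[0,T)\times\R$, with $\delta=|t-t'|\in(0,1/2]$. Let $\chi$ be the increasing affine map of $[t,T]$ onto $[t',T]$. Its slope is $\omega=1+\mathcal O(\delta)$. Also $|\chi(v)-v|\le\delta$ and $T-\chi(v)=\omega\tau_v$. Take a bounded control from $(t,y,i)$ whose payoff \eqref{eq:red} is at least $-1$. Then $\E\int K^0dv\le C$.

On an enlarged space, couple $\alpha$ with a chain $\alpha'$ of generator $\omega Q$. Do this by adding independent jumps if $\omega>1$, and by thinning if $\omega<1$. The two chains agree up to a stopping time $S$ whose intensity is at most $C\delta$. The process $\alpha'\circ\chi^{-1}$ has generator $Q$, and $\sqrt\omega\,\tilde W\circ\chi^{-1}$ is a Brownian motion. Use them to drive the problem from $(t',y,i)$. At time $\chi(v)$, for $v<S$, apply
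\[
m'=\frac{1-\delta}{\sqrt\omega}\,m,\qquad a'=\frac{(1-\delta)^2}\omega\,a,\qquad k'=\frac{1-\delta}\omega\,k,
\]
and afterwards apply \eqref{eq:cheap}. Primed quantities are evaluated at $\chi(v)$.

Before $S$, the martingale parts of $Y'$ and $(1-\delta)Y$ cancel, and
\begin{align*}
\frac d{dv}\big(Y'-(1-\delta)Y\big)
&=\omega r'-(1-\delta)r+(1-\delta)m^\top(\sqrt\omega\,\theta'-\theta)+\tfrac12\delta(1-\delta)\nu\\
&\ge-C\delta(1+|m|)+\tfrac\delta4|m|^2\ge-C\delta .
\end{align*}
Thus $Y'\ge Y-\delta(C+(Y-y)^+)$. By \eqref{eq:Delta}, H\"older's inequality and \eqref{eq:mom}, the expected utility lost before $S$, including terminal utility on $\{S>T\}$, is at most $C\delta$. By \eqref{eq:budget}, the expected utility of the original control after $S$ is at most
\[
C\,\E\big[\one_{\{S\le T\}}(1+X_S^{p_1})\big]\le C\delta\,\E\int_t^T(1+X^{p_1})\,dv\le C\delta .
\]
For the cost, note that $\ell(zz')\le\ell(z)-\ln z'$ when $z'\le1$. By convexity, also $|(1-\delta)m-\sqrt\omega\,\theta'|^2\le|m-\theta|^2+C\delta$. So $(K^0)'\le K^0+C\delta$ before $S$, and the expected cost rises by at most $C\delta$. Altogether $G(t',y,i)\ge G(t,y,i)-C\delta$. Exchanging $t$ and $t'$ proves local Lipschitz continuity.

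\medskip\noindent\textbf{Smoothness.}
For $P\ge0$ and $A\in\R$, let $F(t,y,i,P,A)$ be the supremum over all $(m,a,k)$ of
\[
\big(r+m^\top\theta-\tfrac\nu2-k\big)P+\tfrac\nu2A+\Delta(t,ke^y)-\lambda K^0 .
\]
Put $g=\lambda\tau+P$, $h=g-A$ and $\Phi(t,z)=\lambda\ln\int_0^\infty e^{(U_1(t,c)-zc)/\lambda}dc$. By Assumption~\ref{ass}, $\Phi$ is locally Lipschitz for $z>0$. If $h\le0$, then $F=+\infty$. If $h>0$, then
\begin{equation}\label{eq:F}
F=rP+\frac{|\theta|^2}2\Big(\frac{g^2}h-\lambda\tau\Big)+\frac{\lambda N}2\ln\frac{\lambda\tau}h+\Phi(t,ge^{-y})+\lambda(\ln\tau-y).
\end{equation}
The maximizer is $m=\theta g/h$, $a=\lambda N/h$, with $ke^y$ the mean of the Gibbs density at $z=ge^{-y}$.

The singular term $-\kappa\ln\tau$ in $K^0$ is deterministic and integrable, so (S1) applies to $G^n$. By Dini's theorem, $G^n\to G$ locally uniformly on $\{t<T\}$. The truncated Hamiltonians increase to $F$. Near any point with $g,h>0$ they equal $F$ for large $n$. Stability of viscosity solutions therefore shows that $G$ is a viscosity solution of
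\begin{equation}\label{eq:hjb}
G_t+F(t,y,i,G_y,G_{yy})+\textstyle\sum_jq_{ij}G(t,y,j)=0 .
\end{equation}
The subsolution inequality is trivial where $F=+\infty$.

Fix $i$ and a compact rectangle in $(0,T)\times\R$. Any test function $\psi$ touching $G$ there satisfies $|\psi_t|\le C$ and $0\le\psi_y\le C$. The coupling term is bounded and Lipschitz. For these values, \eqref{eq:F} is convex and strictly decreasing in $h$. It tends uniformly to $+\infty$ as $h\downarrow0$ and to $-\infty$ as $h\uparrow\infty$. So there are $0<h_0<h_1$ such that the left side of \eqref{eq:hjb}, evaluated on a test function, is positive for $h\le h_0$ and negative for $h\ge h_1$.

Test functions touching from below therefore have $h>h_0$, and those touching from above have $h<h_1$. Thus $|G_{yy}|\le C$ in the viscosity sense. Adding a penalty $\pm(t-t_0)^2/\varepsilon$ to a test function of $y$ transfers this bound to each time slice. Hence $G(t,\cdot,i)$ is $C^{1,1}$, uniformly in $t$. Since $G$ is Lipschitz in $t$, interpolation shows that $G_y$ is locally $\frac12$-H\"older in $(t,y)$.

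Substitute $P=G_y(t,y,i)$ in \eqref{eq:F} and add the coupling term. Continue the result by its tangent lines for $h\notin[h_0,h_1]$. The function $\hat F$ so obtained satisfies the hypotheses of (S2). The modification preserves the sign of the equation outside $[h_0,h_1]$, so $G$ solves the modified equation. By (S2), $G$ is $C^{1,2}$, and it solves \eqref{eq:hjb} classically with $g,h>0$. Extending the data as constants to $t<0$ covers $t=0$.

\medskip\noindent\textbf{Verification.}
For $v=V^0+G$ we have $xv_x=g$ and $-x^2v_{xx}=h$. The maximizing density in \eqref{eq:F} is thus \eqref{eq:pistar} with $v$ in place of $V$. Call it $\bpi^*$.

Take an admissible $\bpi$ with $\E\int K<\infty$; otherwise $J=-\infty$. Put $K^*=\KL(\bpi\,\|\,\bpi^*)$ along its wealth process. By It\^o's formula, \eqref{eq:hjb} and the Gibbs variational formula,
\begin{equation}\label{eq:mart}
G(\cdot,Y,\alpha)+\int_t^\cdot\big(\bar U-\lambda K+\lambda K^*\big)
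\end{equation}
is a local martingale on $[t,T)$. It is bounded below by an integrable variable. Fatou's lemma, \eqref{eq:term} and Theorem~\ref{thm:KL} give
\begin{equation}\label{eq:gap}
J(t,x,i;\bpi)+\lambda\,\E\int_t^TK^*\le v(t,x,i).
\end{equation}

Under $\bpi^*$, the coefficients of $Y$ are continuous and the variance rate is positive. Applying \cite{sv} between the jumps of $\alpha$ gives a weak solution, unique in law, up to $S_\infty=\lim S_n$. Here $S_n=\inf\{t':|Y_{t'}|\ge n\}\wedge(T-1/n)$.

Stop \eqref{eq:mart} at $S_n$, where now $K^*=0$. Lemma~\ref{lem:budget}, applied to the stopped control, gives $\E\int_t^{S_n}K\le C$ uniformly in $n$. By Theorem~\ref{thm:KL}, $\E\int_t^{S_\infty}\tau(\nu+k)<\infty$. On $\{S_\infty<T\}$ this would give $Y$ a finite limit at $S_\infty$, which is impossible. So $S_\infty=T$, and $\bpi^*$ is admissible.

By \eqref{eq:mom}, the values of $G(\cdot,Y,\alpha)$ at stopping times are bounded in $L^{p_2}$. Hence \eqref{eq:mart} is a uniformly integrable martingale. Together with \eqref{eq:term}, this gives \eqref{eq:cond} and $J(\bpi^*)=v$. By \eqref{eq:gap}, $v=V$, and every optimal policy has $K^*=0$ almost everywhere. \qed

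\end{document}
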